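# WHEN THE DOUBLE LAGRANGE MULTIPLIER METHOD IS FAIL-SAFE

Claude

*Autonomous unpublished manuscript*

## Partitionable Min-Max Problems with Diminishing Returns to Defense

### ABSTRACT

The double Lagrange multiplier method of Everett, Pugh and Pearsall treats a constrained min-max problem one cell at a time, but the defense it returns need not be optimal. We characterize the classes of cells for which it always is. We assume that the attacker may mix strategies, that returns to defense diminish at each fixed attack price, that each defense resource is useful somewhere at each price, and that the class is closed under rescaling the defense resources. The method is then fail-safe if and only if all cells are convex along one common family of curves. With $l$ defense resources, it suffices to examine $l+1$ kinds of cells at a time.

If there is one attack resource and it too may be rescaled, the curves can be taken to be power laws, and the maximal fail-safe classes correspond one-to-one to exponent vectors in $\mathbb R^l$. Interceptors have exponent $-1$ and shelters have exponent $+1$. Pearsall's ABM/shelter deployments are globally optimal for their own numbers of interceptors and shelters. Under his common budget they can miss the optimum by an arbitrarily large factor.

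### PREFACE

Three ideas used here are borrowed. The reduction of the min-max problem to a minimization over defenses and attack prices is that of Owen [9] and Pearsall [10]. The plan of converting a method's success on a whole class of problems into an averaging operation, by duality, comes from valued constraint satisfaction; see Thapper and Živný [13]. The expectation that scale invariance will single out powers comes from the classical theorem on homogeneous means [7].

## I. INTRODUCTION

In a partitionable min-max problem a defender distributes limited resources among many cells. An attacker then inspects the result and distributes his own. The double Lagrange multiplier method puts a price on every resource, solves each cell separately at these prices, and adds up the resources used. The method is *fail-safe* if the resulting defense is always optimal for those totals.

With a single player, Everett [6] proved that pricing is always fail-safe. With two, Pugh [11] found that it can give defenses far from optimal, and he supplied bounds for checking an answer afterward. Pearsall [10] introduced mixed tactics and obtained a sufficient condition. It requires quasi-convexity of a sum over all cells, which he could not establish even for his own example. He suggested that in most problems it would be enough to optimize the defense with the attack prices held fixed.

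Later work has largely gone around the question. Chen, Wu and Zhang [5] approximate interdiction problems with a fixed number of constraints by enumeration. Weninger [15] searches all candidate attack prices. Tsaknakis, Hong and Zhang [14] show that related problems with coupled constraints are NP-hard and call for a global minimization over the multipliers. Generalized convexity, as in Ben-Tal [4], supplies sufficient conditions. Invexity [3, 8] characterizes the single smooth programs whose stationary points are optimal, but its certificate depends on the whole program. I know of no earlier necessary and sufficient condition on the cells.

This paper gives such a condition, under the assumptions listed in Section II. Section III shows that a fail-safe class must have a hidden convexity shared by all its cells. Section IV lists all possibilities for scale-free classes with one attack resource. Section V treats cells that may draw on arbitrary combinations of many attack resources; there the problem is either convex or NP-hard. Section VI gives tests and examples, and Section VII solves the ABM/shelter problem globally. Pearsall's suggestion fails in that problem, at some prices, for every set of cities.

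## II. THE CONSTRAINED MIN-MAX PROBLEM (BY CELLS)

There are $k$ attack resources and $l$ defense resources. Vector inequalities are coordinatewise, and $\circ$ denotes the coordinatewise product.

In a cell, a defense $Y$ uses resources $B(Y)\ge0$. An attack $X$ uses $C(X)\ge 0$ and yields $H(X,Y)\ge0$, and some attack uses nothing. At attack prices $V>0$ put

$$H^*(V,Y)=\sup_X\{H(X,Y)-V\cdot C(X)\},\qquad u(V,y)=\min\{H^*(V,Y):B(Y)\le y\}.\tag{1}$$

Thus $u(V,y)$ is the attacker's net profit when the defense resources $y$ are well spent.

As in [10], the attacker may mix in each cell, and his resource limit $c$ applies in expectation. By convex duality [9, 10], his best payoff against $Y_1,\dots,Y_m$ is $\inf_V\{\sum_hH_h^*(V,Y_h)+V\cdot c\}$. This holds for $c>0$, and for all $c\ge0$ if his cost-payoff pairs form compact sets. We therefore take the defender's problem to be

$$\text{minimize } F(V,y)=\sum_{h=1}^m u_h(V,y_h)+V\cdot c\quad\text{over } V>0,\ y_h\ge0,\ \sum_h y_h\le b.\tag{2}$$

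From now on a *cell* is a finite function $u(V,y)$ of $V>0$ and $y\ge 0$ such that:

1. $u$ is continuous, nonnegative and nonincreasing in every variable.
2. $u$ is convex in $y$ for each $V$.
3. $u$ is Lipschitz in $V$ on each compact subset of its domain.

Assumption 2 expresses diminishing returns. A cell with finitely many defenses, one of them free, satisfies all three assumptions if it may be divided into parts that are defended differently.

We consider classes $\mathcal C$ of cells such that:

4. If $u\in\mathcal C$ and $t>0$, then the *rescaled copy* $u(V,t\circ y)$ is in $\mathcal C$.
5. For each $V$ and $i$, there is a $u\in\mathcal C$ for which $u(V,\cdot)$ depends on $y_i$.

Assumption 4 allows a defense to be cheaper in one place than another. Assumption 5 excludes idle resources. A *problem from* $\mathcal C$ consists of finitely many cells of $\mathcal C$, with repetitions allowed.

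Given multipliers $V>0$ and $W\ge0$, call $(y_1,\dots,y_m;c)$, with $c\ge 0$, a *priced solution* if

$$\sum_h\big[u_h(V',y_h')-u_h(V,y_h)+W\cdot(y_h'-y_h)\big]+c\cdot(V'-V)\ \ge\ -o(|V'-V|+|y'-y|)\tag{3}$$

as $(V',y')\to(V,y)$ with $y'\ge0$. Its defense budget is $b=\sum_hy_h$.

Suppose $Y_h$ attains $u_h(V,y_h)$. The convex function $\sum_hH_h^*(V',Y_h)+V'\cdot c$ is at least $F(V',y)$, with equality at $V$. By (3) it is minimized there. So $F(V,y)$ is the actual payoff against this defense.

**Definition.** The method is *fail-safe for* $\mathcal C$ if every priced solution of every problem from $\mathcal C$ solves (2) for its own $b$ and $c$.

Condition (3) is a derivative-free form of Pearsall's conditions. To see this, let $Y$ range over an orthant, and let $H^*=\max_jH_j^*$ over finitely many tactics. Let $B$ and the $H_j^*$ be continuously differentiable, with $H_j^*$ convex in $V$. Pearsall asks, in each cell, for probabilities $\mu_j$ on the tactics attaining the maximum. With $L=\sum_j\mu_jH_j^*$, they must satisfy

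$$\nabla_Y(L+W\cdot B)\ge0,\qquad Y\cdot\nabla_Y(L+W\cdot B)=0.\tag{P}$$

He then takes $c=-\sum_h\nabla_VL_h$.

**Lemma.** If a priced solution is realized by minimizers $Y_h$ in (1) with $B(Y_h)=y_h$, then (P) holds with this $c$. Conversely, (P) gives a priced solution with $y_h=B(Y_h)$ in either of two cases:

(i) $B(Y)=Y$ and $H^*$ is nonincreasing in $Y$.

(ii) $B$ and the $H_j^*$ are convex in $Y$, the sets $\{B\le y\}$ are bounded, and $Y_h$ is the only minimizer in (1) at $(V,y_h)$.

*Proof.* We have $H^*(V',Y')\ge u(V',B(Y'))$. So (3) implies that $\sum_h(H_h^*+W\cdot B_h)+c\cdot V'$ has a nonnegative derivative in every feasible direction. This derivative is the maximum, over the admissible $\mu$, of a bilinear function of $\mu$ and the direction. The minimax theorem gives one $\mu$ that serves for all directions. This is (P), together with the formula for $c$.

In case (i), $u=H^*\ge L$ with equality at the given point, and (3) follows by expanding $L$ to first order. In case (ii), $Y$ minimizes $L(V,\cdot)+W\cdot B$. If $Y'$ attains $u(V',y')$, convexity in $V$ gives

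$$u(V',y')+W\cdot y'\ \ge\ L(V',Y')+W\cdot B(Y')\ \ge\ u(V,y)+W\cdot y+\nabla_VL(V,Y')\cdot(V'-V).$$

Boundedness, continuity and uniqueness give $Y'\to Y$ as $(V',y')\to(V,y)$. Summing over the cells yields (3). ∎

## III. NECESSARY AND SUFFICIENT CONDITIONS FOR A FAIL-SAFE METHOD

For a given problem put

$$\Psi(V,b)=\min\Big\{\sum_hu_h(V,y_h):y_h\ge 0,\ \sum_hy_h\le b\Big\}.$$

For prices $V^0,V^1>0$, write $V(\theta)=(1-\theta)V^0+\theta V^1$.

**Theorem 1.** Under Assumptions 1 through 5, the following are equivalent.

(a) The method is fail-safe for $\mathcal C$.

(b) For every problem from $\mathcal C$ and every $b$, the function $\Psi(\cdot,b)$ is convex.

(c) For all $V^0,V^1$ and $0<\theta<1$ there is a $\lambda\in[0,1]^l$ such that

$$u\big(V(\theta),\ y^0+\lambda\circ(y^1-y^0)\big)\le(1-\theta)u(V^0,y^0)+\theta u(V^1,y^1)\tag{4}$$

for all $u\in\mathcal C$ and all $y^0,y^1\ge0$.

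(d) For all $V^0,V^1$ there is a nondecreasing $\varphi:[0,1]\to[0,1]^l$, with $\varphi(0)=0$ and $\varphi(1)=\mathbf 1$, such that

$$\theta\mapsto u\big(V(\theta),\ y^0+\varphi(\theta)\circ(y^1-y^0)\big)$$

is convex for all $u\in\mathcal C$ and all $y^0,y^1\ge0$.

(e) For any $l+1$ cells of $\mathcal C$, the method is fail-safe for the class of their rescaled copies.

The content of (c) and (d) is that $\lambda$ and $\varphi$ depend neither on the cell nor on the two defenses being joined.

We use the following case of Sion's theorem [12]. Let $f$ be finite, concave and upper semicontinuous in a variable ranging over a compact convex set. Let it be convex and continuous in a second variable ranging over a convex set. Then $\max\inf f=\inf\max f$.

*Proof that (a) implies (b).* By monotonicity, $\Psi$ is the minimum of $\sum_hu_h(V,f_h\circ b)$ over the compact set of shares $f_h\ge0$ with $\sum_hf_h=\mathbf 1$. Hence $\Psi$ is continuous, and Lipschitz in $V$ on compact sets. It is convex in $b$ by Assumption 2. So it is locally Lipschitz for $V>0$, $b>0$, and by Rademacher's theorem it is differentiable on a dense set.

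At a point $(V,b)$ of that set, write the gradient as $(-c,-W)$, where $c,W\ge0$. Choose a minimizing $y$ with $\sum_hy_h=b$. The inequality

$$\sum_hu_h(V',y_h')\ge\Psi\Big(V',\sum_hy_h'\Big)$$

shows that (3) holds. By (a), $\Psi(V',b)+V'\cdot c\ge\Psi(V,b)+V\cdot c$ for all $V'$. Therefore

$$2\Psi(V,b)\le\Psi(V+v,b)+\Psi(V-v,b)\qquad\text{whenever } V\pm v>0.$$

By continuity this holds at every $(V,b)$, which proves (b).

*Proof that (b) implies (c).* Fix $V^0,V^1,\theta$, and let $V=V(\theta)$. For a cell $u$ and $\lambda\in[0,1]^l$ define

$$D_u(\lambda)=\inf_{y}\big[(1-\theta)u(V^0,y)+(\mathbf 1-\lambda)\cdot y\big]+\inf_{y}\big[\theta u(V^1,y)+\lambda\cdot y\big]-\inf_y\big[u(V,y)+\mathbf 1\cdot y\big].$$

This function is bounded, concave and upper semicontinuous. Sum its first two terms over the cells of a problem, and maximize over $\lambda$. By Sion's theorem the result is

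$$\inf_{b^0,b^1}\Big[(1-\theta)\Psi(V^0,b^0)+\theta\Psi(V^1,b^1)+\sum_i\max(b_i^0,b_i^1)\Big].$$

Replacing both $b^0$ and $b^1$ by their coordinatewise maximum does not increase the bracket. By (b), the result is therefore at least $\inf_b[\Psi(V,b)+\mathbf 1\cdot b]$. This is the sum of the third infima. Hence

$$\max_\lambda\sum_hD_{u_h}(\lambda)\ge0.$$

Cells may be repeated. So $\max_\lambda\sum_hn_hD_{u_h}(\lambda)\ge0$ for all rational probability vectors $n$, and by boundedness for all probability vectors. A second use of Sion's theorem gives one $\lambda$ with $D_{u_h}(\lambda)\ge0$ for every $h$. The compact sets $\{D_u\ge0\}$ thus have the finite intersection property, and some $\lambda$ lies in all of them.

For $W>0$, apply this to the copy of $u$ in which each $y_i$ is replaced by $y_i/W_i$. Writing $y^\lambda=y^0+\lambda\circ(y^1-y^0)$, we obtain

$$\inf_y[u(V,y)+W\cdot y]\le(1-\theta)u(V^0,y^0)+\theta u(V^1,y^1)+W\cdot y^\lambda.$$

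The left side is nondecreasing in $W$, so the inequality extends to $W\ge0$. If $y^0,y^1>0$, let $-W$ be a subgradient of $u(V,\cdot)$ at $y^\lambda$. The left side becomes $u(V,y^\lambda)+W\cdot y^\lambda$, and (4) follows. Continuity covers the remaining $y^0,y^1$.

*Proof that (c) implies (d).* Fix $n$. For $0<j<n$, let $\lambda^j$ be supplied by (c) for the prices $V((j-1)/n)$ and $V((j+1)/n)$ and their midpoint.

For each $i$, consider the random walk on $\{0,\dots,n\}$ that steps up from $j$ with probability $\lambda_i^j$, otherwise steps down, and stops at the ends. Let $\varphi_i^j$ be its probability of reaching $n$ from $j$. These probabilities are nondecreasing in $j$, run from $0$ to $1$, and satisfy

$$\varphi^j=\varphi^{j-1}+\lambda^j\circ(\varphi^{j+1}-\varphi^{j-1}).\tag{5}$$

By (4), the sequence $u(V(j/n),\,y^0+\varphi^j\circ(y^1-y^0))$ is convex in $j$. By Helly's selection theorem, the monotone functions $\theta\mapsto\varphi^{\lfloor n\theta\rfloor}$ converge pointwise along a subsequence of $n$. Every cell is continuous, so the limit satisfies (d).

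*Proof that (d) implies (a).* Take a priced solution $y^0$ at prices $V^0,W$. Suppose a feasible $(V^1,y^1)$ has $F(V^1,y^1)=F(V^0,y^0)-\delta$ with $\delta>0$. Let $\varphi$ be given by (d).

We first show that $\varphi(\theta)=O(\theta)$. Fix $i$. By Assumptions 1, 2 and 5, some $u(V^0,\cdot)$ has a negative $i$th partial derivative at a point $z$ with $z_i>0$. Let $z'$ be $z$ with its $i$th coordinate set to zero, and put $z(\theta)=z+\varphi_i(\theta)(z'-z)$. For some $\kappa>0$,

$$\kappa\varphi_i(\theta)\le u(V^0,z(\theta))-u(V^0,z)\le u(V(\theta),z(\theta))-u(V^0,z)+O(\theta)\le O(\theta).$$

The three steps use Assumption 2, Assumption 3 and (d), in that order.

Now put $y_h(\theta)=y_h^0+\varphi(\theta)\circ(y_h^1-y_h^0)$. Since $\varphi$ is the same in every cell, $\sum_hy_h(\theta)\le b$. So (3) gives

$$F(V(\theta),y(\theta))\ge F(V^0,y^0)-o(\theta).$$

But (d) gives $F(V(\theta),y(\theta))\le F(V^0,y^0)-\theta\delta$. This is a contradiction.

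*Proof that (a) and (e) are equivalent.* Clearly (a) implies (e). Conversely, fix $V^0,V^1,\theta$, and let $\Lambda_u$ be the set of $\lambda\in[0,1]^l$ for which the cell $u$ satisfies (4) for all $y^0,y^1$. It is compact, and it is convex by Assumption 2. The passage from (a) to (c) did not use Assumption 5. So (e) implies that any $l+1$ of the sets $\Lambda_u$ meet. By Helly's intersection theorem they all meet, which is (c). ∎

For a fail-safe class, prescribed budgets require no grid search over prices. By (b), one minimizes the convex function $\Psi(V,b)+V\cdot c$, and each value of $\Psi$ is itself a separable convex program.

## IV. THE CONDITIONS WITH A SINGLE ATTACK RESOURCE

Let $k=1$, and allow targets to differ in hardness:

6. If $u\in\mathcal C$ and $s>0$, then $u(sV,y)\in\mathcal C$.

Write $V^{[r]}=V^r$ for $r\ne0$, and $V^{[0]}=\log V$. Call $\rho\in\mathbb R^l$ an *exponent* of $u$ if, for all $p,q\in\mathbb R^l$, the function

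$$V\mapsto u\big(V,\ p_1+q_1V^{[\rho_1]},\ \dots,\ p_l+q_lV^{[\rho_l]}\big)$$

is convex on the interval where its last $l$ arguments are nonnegative. Equivalently, (4) holds for all prices $V_0<V<V_1$ with

$$\lambda_i=\frac{V^{[\rho_i]}-V_0^{[\rho_i]}}{V_1^{[\rho_i]}-V_0^{[\rho_i]}}.\tag{6}$$

Let $\mathcal K_\rho$ be the class of all cells having the exponent $\rho$.

**Theorem 2.** Let $k=1$. Under Assumptions 1 through 6, the method is fail-safe for $\mathcal C$ if and only if its cells have a common exponent. The maximal fail-safe classes satisfying these assumptions are exactly the $\mathcal K_\rho$, $\rho\in\mathbb R^l$, and these are all distinct.

*Proof.* A common exponent gives condition (c) of Theorem 1.

Conversely, suppose (c) holds. For $r>1$, choose a vector $\lambda(r)$ for the three prices $1/r,\,1,\,r$. By Assumption 6, the same vector serves for $V/r,\,V,\,Vr$, whatever $V$ may be. Define $\rho_i(r)\in[-\infty,\infty]$ by

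$$r^{\rho_i(r)}=\frac{1-\lambda_i(r)}{\lambda_i(r)}.$$

Choose a sequence $r\downarrow1$ along which $\rho(r)$ converges to some $\rho\in[-\infty,\infty]^l$. Interpret (6) as $0$ when $\rho_i=+\infty$ and as $1$ when $\rho_i=-\infty$.

Fix $V_0<V<V_1$. Consider the prices $V_0r^j$ for $0\le j\le n$, where $n$ is the largest integer with $V_0r^n\le V_1$. Solve (5) with the constant coefficient $\lambda(r)$ and end values $0$ and $\mathbf 1$. Successive differences of $\varphi_i^j$ have ratio $r^{\rho_i(r)}$. Hence, for $0<j<n$, the vector $\varphi^j$ is given by (6) with exponent $\rho(r)$ and prices $V_0,\,V_0r^j,\,V_0r^n$. This includes the cases $\lambda_i(r)=0$ and $\lambda_i(r)=1$.

By (4), the polygon with vertices

$$\big(V_0r^j,\ u(V_0r^j,\ y^0+\varphi^j\circ(y^1-y^0))\big)$$

is convex, so it lies below its chord. Let $r\downarrow1$ along the chosen sequence, taking $j$ so that $V_0r^j\to V$. In the limit, (4) holds with the weights (6) for $\rho$.

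We must exclude infinite exponents. Take $y^0,y^1$ that differ only in coordinate $i$. If $\rho_i=+\infty$, letting $V\uparrow V_1$ in (4) gives $u(V_1,y^0)\le u(V_1,y^1)$. If $\rho_i=-\infty$, letting $V\downarrow V_0$ gives $u(V_0,y^1)\le u(V_0,y^0)$. Since $y^0$ and $y^1$ may be interchanged, either conclusion contradicts Assumption 5. So $\rho$ is finite and $\mathcal C\subseteq\mathcal K_\rho$.

Each $\mathcal K_\rho$ satisfies Assumptions 4 and 6. To finish, we exhibit for each $i$ a cell of $\mathcal K_\rho$ that depends on $y_i$ at every price and admits no other value of $\rho_i$. Put $\gamma=(1-\rho_i)/2$ and

$$u(V,y)=\big(V^{-|\gamma|}-V^\gamma y_i\big)^+.$$

This satisfies Assumptions 1 through 3. Along $y_i=p+qV^{[\sigma]}$ we have $Vy_i''=(\sigma-1)y_i'$. Wherever $u>0$, therefore,

$$V^2\frac{d^2u}{dV^2}=\Big[|\gamma|(|\gamma|+1)V^{-|\gamma|}-\gamma(\gamma-1)V^\gamma y_i\Big]-(\sigma-\rho_i)V^{\gamma+1}y_i'.$$

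The bracket is nonnegative because $0\le V^\gamma y_i\le V^{-|\gamma|}$. If $\sigma=\rho_i$, the function is continuous, nonnegative and convex wherever it is positive, so it is convex. If $\sigma\ne\rho_i$, a suitable slope $y_i'$ makes the second derivative negative. ∎

## V. THE CONDITIONS WITH MANY ATTACK RESOURCES

Let $u$ be a cell with $k=l=1$ that depends on $y$. Let $\mathcal M_k(u)$ consist of the cells $u(a\cdot V,ty)$ and the undefended linear targets $(p-a\cdot V)^+$. Here $t,p>0$, and $a\in\mathbb R^k$ is nonnegative and nonzero. Thus each cell may be attacked with its own combination of the $k$ resources. Only the exponent $1$ survives this freedom.

**Theorem 3.** If $u$ is jointly convex, then for every $k$ the method is fail-safe for $\mathcal M_k(u)$ and (2) is a convex program. Otherwise:

(a) The method is not fail-safe for $\mathcal M_k(u)$ for any $k\ge2$.

(b) If $u$ can be evaluated to any given precision in polynomial time, there is a constant $\varepsilon>0$ such that computing the value of (2) within $\varepsilon$ is NP-hard, with $k$ part of the input.

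*Proof.* In the convex case, (4) holds with $\lambda=\theta$.

For (a), suppose the method is fail-safe. Choose $v^*$ and $y^0>0$ such that $u(v^*,\cdot)$ has a nonzero derivative at $y^0$. Let $V^0,V^1$ have arbitrary first coordinates and all other coordinates $v^*$. Apply (4) to the cell $u(V_2,y)$, and let $y^1\to y^0$ from each side. This forces $\lambda=\theta$. Then (4) for the cell $u(V_1,y)$ says that $u$ is jointly convex.

For (b) we use a theorem of Austrin, Guruswami and Håstad [2]. For each $q\ge1$, given a CNF formula with $2q+1$ literals per clause, it is NP-hard to distinguish two cases: some assignment makes at least $q$ literals true in every clause, or the formula is unsatisfiable.

Let $g_W(v)=\min_y[u(v,y)+Wy]$. For $y>0$, $u(v,y)$ is the supremum of $g_W(v)-Wy$ over rational $W>0$. So some $g=g_W$ is not convex. Choose rationals $v>w>0$ such that

$$\psi(\xi)=g(v+w\xi)+g(v-w\xi)$$

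has $\psi(1)<\psi(0)$. Let $\psi^*$ be the minimum of $\psi$ on $[-1,1]$. Fix $\delta,\eta>0$ with $\psi(\xi)\ge\psi^*+3\delta$ for $|\xi|\le\eta$. Fix $q$ with $(2q+1)\eta>1$.

Take a formula with a large number $n$ of variables. The minimizers defining $g$ are bounded near $[v-w,v+w]$, so $g$ is Lipschitz there. A grid search, rounding $y$ upward, finds in polynomial time rationals $\xi^*\in[0,1]$ and $y^+,y^-\ge 0$ with

$$u(v+w\xi^*,y^+)+u(v-w\xi^*,y^-)+W(y^++y^-)\le\psi^*+\delta/n.$$

Put $b=n(y^++y^-)$ and $A=n\psi^*-Wb$. Then $A=O(n)$, and a similar search computes $A$ within $\delta/10$.

Give each literal $e$ its own attack resource, with limit $M=n^3$, and a cell $u(V_e,y)$. Define

$$R(V)=\sum_{\{e,\bar e\}}|V_e+V_{\bar e}-2v|+\sum_e(v-w-V_e)^++\sum_{\text{clauses }K}\Big((2q+1)v-w-\sum_{e\in K}V_e\Big)^+.$$

Since $S+2(2v-S)^+=2v+|S-2v|$, we can add undefended targets so that

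$$F-2Mvn=\sum_eu(V_e,y_e)+MR(V).$$

Suppose some assignment makes at least $q$ literals true in each clause. Give true literals $(v+w\xi^*,y^+)$ and false literals $(v-w\xi^*,y^-)$. Then $R=0$ and $F-2Mvn\le A+\delta$.

Conversely, suppose a feasible point has $F-2Mvn\le A+2\delta$. Then $R=O(n^{-2})$. So $V_e=v+w\xi_e+O(n^{-2})$ for some $\xi_e=-\xi_{\bar e}\in[-1,1]$, and every clause has $\sum_{e\in K}\xi_e\ge-1-o(1)$. Moreover,

$$A+2\delta\ \ge\ \sum_eg(V_e)-Wb\ \ge\ \sum_{\{e,\bar e\}}\psi(\xi_e)-Wb-o(1).$$

This forces $|\xi_e|>\eta$ for every $e$. Since $(2q+1)\eta>1$, no clause has all its $\xi_e$ negative. The signs therefore satisfy the formula, and we may take $\varepsilon=\delta/3$. ∎

## VI. ON RECOGNIZING SUITABLE CELLS

Let $k=1$, and suppose $u$ is twice continuously differentiable near an interior point. Differentiating along the power curves shows that every exponent satisfies

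$$\begin{pmatrix}u_{VV}&z^{\mathsf T}\\ z&u_{yy}\end{pmatrix}\succeq0,\qquad z_i=u_{Vy_i}+\frac{\rho_i-1}{2V}\,u_{y_i}.\tag{7}$$

If $u$ is smooth throughout the interior, (7) at every point is also sufficient. For $l=1$, the exponents of a smooth cell therefore form a closed interval, possibly empty. Theorem 2 asks whether the intervals of the different cells have a common point.

Several families can be recognized at sight, with $B(Y)=Y=y$.

* *Defenses that reduce damage.* If $H$ is convex in $y$, then $u$ is a supremum of jointly convex functions and has exponent $\mathbf 1$.
* *Defenses that raise the cost of attack.* Suppose the effort $x_D(y)$ needed to inflict each damage level $D$ is concave in $y$. Then $u=\sup_D[D-Vx_D(y)]$ has exponent $-\mathbf 1$, because $Vx_D(p+q/V)$ is concave in $V$.
* *Several weapons, each with its own stock of interceptors.* Let $k=l$ and $u=(\pi(V)-V\cdot(t\circ y))^+$, with $\pi$ convex and nonincreasing. Condition (d) holds with $\varphi_i(\theta)=\theta V_i^1/V_i(\theta)$, which makes each product $V_iy_i$ affine in $\theta$.

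The number $l+1$ in Theorem 1 cannot be lowered. Consider the $l$ cells $(V^{-1}-Vy_i)^+$, the $i$th of which requires exactly that $\rho_i=-1$. Add the cell $V^{1-l}\prod_i(1+y_i)^{-1}$. For this last cell, (7) reduces to

$$\sum_i\zeta_i^2-\frac{(\sum_i\zeta_i)^2}{l+1}\le l(l-1),\qquad \zeta_i=l-1-\frac{\rho_i-1}{2}.$$

The inequality fails if every $\rho_i=-1$, that is, if every $\zeta_i=l$. It holds if any one $\zeta_i$ is changed to $l-1$. So any $l$ of these cells generate a fail-safe class under rescaling of $V$ and $y$, while all $l+1$ together do not.

The classification also governs the problem without mixed strategies.

**Corollary.** Suppose the cells arise from (1), with payoffs in $[0,\Delta]$ and with a compact set of cost-payoff pairs against each defense. Judge each defense by the best *pure* attack within the limit $c$. For a fail-safe class, every priced solution is within $k\Delta$ of optimal, whatever the number of cells. For any other class, there are priced solutions whose error grows in proportion to the number of cells.

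*Proof.* We use the standard rounding argument; compare [1]. Against a fixed defense there is an optimal mixed attack with finite support. A basic optimal solution of the linear program on that support mixes in at most $k$ cells. Using the free attack in those cells loses at most $k\Delta$. So the pure and mixed payoffs differ by at most $k\Delta$, which proves the first statement. If a priced solution misses the optimum of (2) by $\delta>0$, then $N$ copies of it form a priced solution with pure error at least $N\delta-k\Delta$. ∎

## VII. THE ABM/SHELTER DEPLOYMENT PROBLEM

In Pearsall's example a city has population $P$ and vulnerability $s$. It receives $Y_1$ interceptors at unit cost $\alpha$ and $Y_2$ shelters at unit cost $\beta$. An attack by $X$ warheads kills $(P-Y_2)^+(1-e^{-s(X-Y_1)^+})$ people. Hence

$$H^*=\big(\pi(P-Y_2,V)-VY_1\big)^+,\qquad \pi(Q,V)=\max_{x\ge0}\,[Q(1-e^{-sx})-Vx].$$

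The function $\pi$ is jointly convex and continuously differentiable. It equals $Q-(V/s)(1+\log(sQ/V))$ for $sQ\ge V$, and zero otherwise. Pearsall's five types of deployment satisfy (P) for the two tactics $0$ and $\pi-VY_1$, with $B=\alpha Y_1+\beta Y_2$.

With interceptors alone, (7) forces $\rho=-1$. With shelters alone, it reads $0\le(\rho-1)(sQ/V-1)\le4$ for $sQ>V$, and letting $V\to0$ forces $\rho=1$. By Theorem 2, a class of cities satisfying our assumptions cannot be fail-safe if it pays for both kinds of defense from one budget. This is so even when each city can use only one kind. For Pearsall's own cities the failure can be located exactly.

**Theorem 4.** Consider any set of cities, and let $S=\sum_h1/s_h$.

(a) Each of Pearsall's deployments is globally optimal among those that use no more interceptors and no more shelters in total.

(b) Suppose every city is in his Case 5. That is, $\beta V<\alpha$, $0<\alpha W\le V$, and $V/(1-\beta V/\alpha)\le s_hP_h$ for all $h$. Put

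$$d=-\log(1-\beta V/\alpha),\qquad x=(\alpha W/V)(e^d-1).$$

His deployment yields $(\alpha S/\beta)\,x(1-e^{-d})$ expected fatalities. The optimum for the same $b$ and $c$ is

$$\frac{\alpha S}{\beta}\min\big\{x(1-e^{-d}),\ d(1-e^{-x})\big\}.\tag{8}$$

His deployment is optimal if and only if $b+\alpha c\le\beta\sum_hP_h$.

(c) For any $c>0$ and $0<b<\beta\sum_hP_h$, the optimal value is

$$\inf_{V>0}\Big\{Vc+\Big[\sum_h\pi_h(Q_h,V)-\frac V\alpha\Big(b-\beta\sum_h(P_h-Q_h)\Big)\Big]^+\Big\},\qquad Q_h=\min(P_h,z/s_h).$$

Here $z=\max\{z_b,\,V/(1-\beta V/\alpha)\}$ if $\beta V<\alpha$, and $z=\infty$ otherwise. The number $z_b$ solves $\beta\sum_h(P_h-z_b/s_h)^+=b$.

*Proof.* (a) Regard interceptors and shelters as two resources. Along $Y_1=p_1+q_1/V$ and $Y_2=p_2+q_2V$, the term $\pi$ is convex and $VY_1$ is affine. So every city lies in $\mathcal K_{(-1,1)}$. By case (i) of the Lemma, Pearsall's deployment is a priced solution with defense prices $(\alpha W,\beta W)$. Theorem 2 applies.

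(b) In Case 5, city $h$ has $(e^d-1-d)/s_h$ interceptors and $(\alpha/\beta)(e^d-1)/s_h$ unsheltered people. With probability $\alpha W/V$ it is attacked by $(e^d-1)/s_h$ warheads. Summing gives the stated fatalities, together with

$$c=Sx,\qquad b=\beta\sum_hP_h-\alpha Sd.$$

The same budget, spent on shelters alone, can leave $(\alpha/\beta)d/s_h$ people unsheltered in city $h$. By Jensen's inequality the best attack then kills $(\alpha S/\beta)\,d(1-e^{-x})$. So the optimum is at most (8).

Now take any affordable deployment, with $Sn$ interceptors in total. At least $(\alpha S/\beta)(d+n)$ people are unsheltered. Suppose the attacker exhausts the interceptors of every city $h$ and sends $t/s_h$ further warheads. This uses $S(n+t)$ warheads and kills the fraction $1-e^{-t}$ of the unsheltered.

If $x\le n+d$, he takes $t=d$ and attacks with probability $x/(n+d)$. He obtains at least $(\alpha S/\beta)\,x(1-e^{-d})$.

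If $x>n+d$, he takes $t=x-n$ and obtains at least

$$(\alpha S/\beta)(d+n)(1-e^{-(x-n)}).$$

This is log-concave in $n\in[0,x-d]$, so it is at least the smaller of its two end values. That value is (8).

Finally, $t/(1-e^{-t})$ is strictly increasing. So the first term of (8) is the minimum exactly when $x\le d$, which is the condition $b+\alpha c\le\beta\sum_hP_h$.

(c) Fix $V$ and the unsheltered populations $Q_h\in[0,P_h]$. The best use of $N$ interceptors reduces the attacker's total profit to $(\sum_h\pi_h-VN)^+$. It remains to minimize the convex function

$$\sum_h\big[\pi_h(Q_h,V)-(\beta V/\alpha)Q_h\big]\quad\text{subject to}\quad\beta\sum_h(P_h-Q_h)\le b.$$

Its $h$th partial derivative is $(1-V/(s_hQ_h))^+-\beta V/\alpha$. If $\beta V\ge\alpha$, all these are nonpositive and $Q_h=P_h$ is optimal. Otherwise put $\nu=1-V/z-\beta V/\alpha\ge0$. At the stated $Q_h$, the derivative equals $\nu$ where $Q_h<P_h$ and is at most $\nu$ elsewhere. The constraint holds, and it is tight if $\nu>0$. These are the Kuhn-Tucker conditions. ∎

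For any set of cities, all sufficiently small $V$ meet the requirements on $V$ in (b). Pearsall's deployment is then suboptimal whenever $d/(e^d-1)<\alpha W/V\le1$. With $\alpha W/V$ fixed and populations large enough, its ratio to the optimum tends to infinity with $d$.

For a numerical case, take one city with $P=10$ and $s=\alpha=\beta=1$, at prices $V=0.9$ and $W=0.8$. The method returns $c=8$ and $b\approx7.70$, with $7.2$ expected fatalities. The same money spent on shelters holds fatalities to about $2.30$.

Pearsall claimed only local optimality for these deployments. By convexity in $Y$, however, they minimize $L+W\cdot B$ globally with the attack price held fixed. That is the weakened condition he proposed in his concluding section, and it is therefore insufficient for his own example.

## VIII. CONCLUDING REMARKS

Three objections can be raised to these results.

1. They assume diminishing returns at each attack price.
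2. They classify classes of cells, while an analyst faces one problem at a time.
3. The explicit list of maximal classes requires a single attack resource.

The following can be said in reply.

1. The restriction is real, and indivisible defenses are covered only after cells are made divisible. It does isolate the difficulty peculiar to min-max problems, since the defender's problem at fixed attack prices is convex and the method can still fail.
2. A problem from a class that is not fail-safe may still be solved correctly at some prices, as Theorem 4(b) shows. But a guarantee that holds before the cells have been assembled is a statement about a class. Under Assumptions 1 through 5, every such guarantee comes from the common convexity in Theorem 1.
3. Theorem 1 holds for any number of attack resources, and Theorem 3 settles the classes generated from one cell by freely combining them. An explicit list of the maximal classes when several attack resources may only be rescaled separately remains open.
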